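# A Higher-Dimensional Krein–Milman Theorem for Metrizable Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a metrizable compact convex subset of a locally convex space, and let $K^{(k)}$ be the union of its faces of dimension at most $k$. Let $U=\{f>t\}$, where $f$ is a lower semicontinuous convex function on $K$. We prove that every continuous map from a separable metric space of dimension at most $k$ into $U$ can be deformed, within $U$, into $K^{(k)}$. If a closed subset already mapped into $K^{(j)}$ must be held fixed, then $K^{(j+k)}$ can be reached, and $j+k$ is best possible. For points this is the Krein–Milman theorem for $K$. For paths in a polytope it is the highest-path theorem of Holley, Malitz and Malitz. We show further that $U$ and $U\cap K^{(k)}$ have the same Čech cohomology in degrees below $k$. They have the same homotopy groups in those degrees if $K^{(k)}$ is locally $(k-1)$-connected, but not in general. Applications are given to the topology of extreme points, to low-rank semidefinite programming, and to linkages.

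## 1. Introduction

### 1.1. Extreme Points and Skeleta

Extreme points reduce questions about a convex set to questions about a small part of its boundary. By the theorems of Krein and Milman [11] and Bauer [2], they determine how high a continuous convex function rises on a compact convex set. They do not determine how the high regions are joined to one another.

Holley, Malitz and Malitz [8] met this second question in their work on hierarchical clustering. They called the least value of a function along a path the *altitude* of the path. They proved that, for a convex function on a polytope, some highest path between two vertices runs along edges. Thus vertices suffice for points, and edges suffice for paths.

Our aim is to prove the general principle of which these are the first two cases. By a *convex compactum* we mean a nonempty metrizable compact convex subset of a real Hausdorff locally convex space. Its *$k$-skeleton* is the union of its faces of dimension at most $k$. We show that, for a lower semicontinuous convex function on any convex compactum, a $k$-dimensional family of points can be pushed into the $k$-skeleton with arbitrarily small loss of altitude. If a closed part of the family is pinned in the $j$-skeleton, the $(j+k)$-skeleton suffices and can be necessary (Theorem 3.1 and Example 1).

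The same method shows that the $k$-skeleton carries the Čech cohomology, in degrees below $k$, of every strict superlevel set of such a function (Theorem 4.1). A converse, which is Milman's theorem when $k=0$, shows that no closed set omitting a point of the skeleton can take its place (Theorem 4.2). For homotopy groups a local hypothesis is unavoidable: for every $k\ge2$ there is a convex body in $R^{k+2}$ whose $k$-skeleton is not even simply connected (Example 2).

For polytopes, results of this kind can be obtained by treating the faces one at a time. A general convex compactum can have uncountably many faces, which need not vary continuously, and its skeleta need not be closed or locally connected. Apart from [8], the closest work we know concerns the 1-skeleton. Larman and Rogers constructed arcs joining exposed points in the 1-skeleton of a convex body [13], and arcs along which a linear function increases [14]. Larman [12] constructed arcs in the 1-skeleta of compact convex sets in Banach spaces. Like Larman and Rogers, we rely on the scarcity of line segments in a convex surface [7], [20]. We have not found the theorems for higher skeleta, or for nonlinear convex functions on general 1-skeleta, in the literature. Covering dimension enters Krein–Milman questions in a different way in the study of convex combinations of sphere-valued maps; see [6].

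Two consequences can be stated without mentioning skeleta. First, if a convex compactum with more than one point has no face of finite positive dimension, then its extreme points form a space homeomorphic to $\ell_2$. Second, a connected linkage with fewer than $r(r+3)/2$ bars, which are allowed to cross, can be moved within $R^r$ from any configuration to a congruent copy of any other. This number of bars is sharp.

Section 2 fixes notation and outlines the method. Section 3 proves the deformation theorem, and Section 4 studies the topology of the skeleton. Section 5 gives three examples that mark the limits of these results. Sections 6 and 7 contain the applications, and Section 8 lists some open problems.

## 2. Method Description

Let $K$ be a convex compactum with more than one point. A suitably scaled sequence of linear functionals that separates its points embeds $K$ affinely and homeomorphically in $\ell_2$. We may therefore assume that $K$ is a compact subset of a separable Hilbert space $H$, that $0\in K$, and that the closed linear span of $K$ is $H$.

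A *face* of $K$ is a convex subset that contains every segment of $K$ whose relative interior it meets. Let $F(x)$ be the smallest face containing $x$. Its direction space is spanned by
$$D(x)=\{v: x+v\in K,\ x-v\in K\}.$$
If $F(x)$ has finite dimension, then it is closed and $x$ lies in its relative interior. The $k$-skeleton is $K^{(k)}=\{x:\dim F(x)\le k\}$, so $K^{(0)}$ is the set of extreme points.

Call $U\subseteq K$ *co-convex* if $K\setminus U$ is closed and convex, possibly empty. These are exactly the sets $\{f>t\}$ with $f:K\to(-\infty,\infty]$ lower semicontinuous and convex. A *cap* is a set $\{x\in K:\psi(x)>0\}$, where $\psi$ is a continuous affine function on $H$. By the separation theorem, a co-convex set is a union of caps. All maps are continuous, and the dimension of a metric space is its covering dimension.

Suppose that $g$ maps a $k$-dimensional space $X$ into a co-convex set $U$. Cover $X$ by small sets, at most $k+1$ of which meet at any point, so that $g$ sends each into a cap $\{\psi_i>0\}$ inside $U$. Replace $g(y)$ by the point of $K$ that maximizes
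$$\min_i\,\bigl(\psi_i(x)+c_i(y)\bigr),$$
where $c_i(y)$ is zero on the $i$th set and large away from it. This is the Chebyshev scalarization of multiobjective optimization [4]. For generic $\psi_i$ the maximizer is unique, so it moves continuously. Only $k+1$ functions determine it, so it lies in $K^{(k)}$.

More care is needed when some values must stay fixed. Near an extreme point we can use small caps, but a point inside a $j$-dimensional face lies in no small cap. There we first cut $K$ by $j$ thin slabs. Both the slabs and the caps must change as $y$ moves, and we arrange that at most $k$ changes take place at once. This gives the bound $j+k$.

## 3. Convex Compacta, Convex Functions, and Highest Surfaces

Call a tuple $(b_1,\dots,b_m)\in H^m$ *sharp* if the following holds for every $\lambda\in R^m\setminus\{0\}$: the map
$$Tx=(\langle b_1,x\rangle,\dots,\langle b_m,x\rangle)$$
is injective on the set of maximizers of $\lambda\cdot Tx$ over $K$.

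We use a theorem of Zalgaller [20], which extends work of Ewald, Larman and Rogers [7]; see also [17, Section 2.3]. *If $B$ is a convex body in $R^d$ and $1\le s<d$, then for almost every $s$-dimensional linear subspace $L$, every translate of $L$ that misses the interior of $B$ meets $B$ in at most one point.*

**Lemma 3.1.** *There are disjoint countable dense sets $Q_1,Q_2\subseteq H$ such that every tuple of distinct members of $Q_1\cup Q_2$ is sharp.*

*Proof.* First let $H=R^d$. If $m\ge d$, the tuples for which $T$ is injective are sharp and dense. If $m<d$, a tuple is sharp whenever $T$ has rank $m$ and its kernel satisfies the conclusion of Zalgaller's theorem. Such tuples are again dense.

In general, let $Z_\varepsilon\subseteq H^m$ consist of the tuples for which sharpness fails at some unit vector $\lambda$ and two points at distance at least $\varepsilon$. By compactness, $Z_\varepsilon$ is closed. We claim that it is nowhere dense, and it remains to check this when $H$ has infinite dimension.

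Let $P_d$ be the projection onto the first $d$ vectors of an orthonormal basis. Then $P_dK$ is a convex body in $P_dH$, and for large $d$ we have $|x-P_dx|<\varepsilon/2$ throughout $K$. For such $d$, a tuple in $(P_dH)^m$ that is sharp for $P_dK$ lies outside $Z_\varepsilon$. As $d$ varies, these tuples are dense in $H^m$. This proves the claim.

The sharp tuples therefore form a dense $G_\delta$ in $H^m$. List the balls of a countable base of $H$ twice, and apply Baire's theorem in their product. We obtain distinct vectors, one from each listed ball, all of whose finite tuples are sharp. The two lists give $Q_1$ and $Q_2$. $\square$

**Lemma 3.2.** *Let $b_1,\dots,b_m$ be distinct members of $Q_1\cup Q_2$, and let $\theta_1,\dots,\theta_m:R\to R$ be concave. Put $u(x)=\min_i\theta_i(\langle b_i,x\rangle)$, and suppose that $\max_Ku<\sup\theta_i$ for every $i$. Then $u$ has a unique maximizer in $K$, and it lies in $K^{(m-1)}$.*

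*Proof.* Let $v=\max_Ku$. Each set $J_i=\{\theta_i>v\}$ is a nonempty open interval with closure $\{\theta_i\ge v\}$. The open box $J=\prod J_i$ misses $TK$. Hence there are $\lambda\ne0$ and $c$ with $\lambda\cdot z\le c$ on $TK$ and $\lambda\cdot z\ge c$ on $\overline J$. Let $I=\{i:\lambda_i\ne0\}$.

If $x$ maximizes $u$, then $Tx\in\overline J$, so $\lambda\cdot Tx=c$. Thus $x$ lies in the face $G$ on which $\lambda\cdot T$ is greatest. Also $Tx$ minimizes $\lambda\cdot z$ over $\overline J$. For $i\in I$, therefore, $\langle b_i,x\rangle$ is the endpoint of $J_i$ determined by the sign of $\lambda_i$.

The tuple $(b_i)_{i\in I}$ is sharp, so its coordinates map $G$ injectively into a hyperplane of $R^I$. It follows that $x$ is unique and that $\dim G\le m-1$. $\square$

Families of sets are indexed below, and their members are counted with repetition.

**Lemma 3.3.** *Let $Y$ be a metric space, and let $g:Y\to K$ and $\gamma:Y\to(0,\infty)$ be maps. Let $\mathcal A$ and $\mathcal A'$ be locally finite families of closed subsets of $Y$, where $\mathcal A'$ covers $Y$. To each $A\in\mathcal A$ attach a vector $b_A\in Q_1$. To each $A\in\mathcal A'$ attach an affine function $\psi_A$, with gradient in $Q_2$, that is positive on $g(A)$. Then there is a map $g':Y\to K$ such that:*

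1. *$|\langle b_A,g'(y)-g(y)\rangle|\le\gamma(y)$ whenever $y\in A\in\mathcal A$;*
2. *$\psi_A(g'(y))>0$ whenever $y\in A\in\mathcal A'$;*
3. *every $g'(y)$ lies in a face of finite dimension, and if no point lies in more than $n+1$ members of the two families together, then $g'(Y)\subseteq K^{(n)}$.*

*Proof.* Discard empty members. Let $r(y)$ be the supremum of the radii $r\le1$ for which the open ball $B(y,r)$ meets only finitely many members, and at most $n+1$ members if that bound is assumed. The function $r$ is positive and 1-Lipschitz. Put
$$\omega_A(y)=\max\{0,\ 1-2\operatorname{dist}(y,A)/r(y)\}.$$
For $A\in\mathcal A'$, multiply $\omega_A$ by a map into $[0,1]$ that equals 1 on $A$ and vanishes where $\psi_A\circ g\le0$. If $\omega_A$ is positive somewhere in $B(y,r(y)/4)$, then $\operatorname{dist}(y,A)<7r(y)/8$. So the sets $\{\omega_A>0\}$ form a locally finite family. When the bound is assumed, at most $n+1$ of them contain any point.

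Let $u(y,x)$ be the least of the numbers
$$2-\frac{2\omega_A(y)}{\gamma(y)}\,|\langle b_A,x-g(y)\rangle|\quad(A\in\mathcal A),\qquad
\frac{\psi_A(x)}{\max_K|\psi_A|}+3(1-\omega_A(y))\quad(A\in\mathcal A').$$
For $x\in K$, some term is at most 1 because $\mathcal A'$ is a cover. Terms with $\omega_A(y)=0$ are at least 2 and may be omitted. Hence $u$ is continuous on $Y\times K$.

Fix $y$, and group the remaining terms by the vector of $Q_1\cup Q_2$ on which they depend. This writes $u(y,\cdot)$ in the form of Lemma 3.2, with each $\sup\theta_i$ equal to 2 or $\infty$. So there is a unique maximizer $g'(y)$, and (3) holds. Uniqueness and the compactness of $K$ make $g'$ continuous.

Finally, $u(y,g'(y))\ge u(y,g(y))>0$. Every term is therefore positive at $g'(y)$. Since $\omega_A=1$ on $A$, this gives (1) and (2). $\square$

The next lemma is a standard kind of general position argument in dimension theory. It uses three facts about separable metric spaces [10, Chapters II and III]:

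- A countable union of $F_\sigma$ sets of dimension at most $n$ has dimension at most $n$.
- A space of dimension at most $n$ is the union of a set of dimension at most $n-1$ and a set of dimension at most 0.
- Two disjoint closed sets can be separated by a closed set that misses a given set of dimension at most 0.

**Lemma 3.4.** *Let $Y$ be a separable metric space of dimension at most $k$. One can successively choose locally finite closed covers $\mathcal A_1,\mathcal A_2,\dots$ of $Y$ so that no point lies in more than $s+k$ members of $\mathcal A_1,\dots,\mathcal A_s$ together. Each cover can be made to refine an open cover prescribed after the earlier ones have been chosen.*

*Proof.* We construct open sets with locally finite boundaries. At any stage, let $Y_p$ be the set of points lying on exactly $p$ of these boundaries. It is an $F_\sigma$ set. We maintain the condition that $\dim Y_p\le k-p$ for $p\le k$, and that $Y_p$ is empty for $p>k$.

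Suppose that a closed set $F$ and an open set $N\supseteq F$ are given. Choose $Z_p\subseteq Y_p$ with $\dim Z_p\le0$ and $\dim(Y_p\setminus Z_p)\le k-p-1$. Each $Z_p$ is an $F_\sigma$ subset of $Z=\bigcup Z_p$, so $\dim Z\le0$. There is thus an open set $O$ with $F\subseteq O\subseteq\overline O\subseteq N$ whose boundary misses $Z$. Adding $O$ replaces $Y_p$ by
$$(Y_p\setminus\partial O)\cup(Y_{p-1}\cap\partial O),$$
and the condition is preserved.

Given the next open cover, take a countable locally finite open refinement $(N_i)$ and a closed cover $(F_i)$ with $F_i\subseteq N_i$. Add sets $O_1,O_2,\dots$ as above. The condition survives because dimension is local and the $N_i$ are locally finite. Let the new cover consist of the sets
$$A_i=\overline{O_i}\setminus\bigcup_{h<i}O_h.$$
If $y\in A_h\cap A_i$ with $h<i$, then $y\in\partial O_h$. So the number of new members containing $y$ exceeds the number of new boundaries through $y$ by at most one. No point ever lies on more than $k$ boundaries, and the lemma follows. $\square$

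**Theorem 3.1.** *Let $U$ be a co-convex subset of a convex compactum $K$. Let $X$ be a separable metric space, and let $X_0$ be a closed subset with $\dim(X\setminus X_0)\le k$. Let $g:X\to U$ be a map with $g(X_0)\subseteq K^{(j)}$. Then there is a map $g':X\to K^{(j+k)}$ that agrees with $g$ on $X_0$ and is such that the segment from $g(y)$ to $g'(y)$ lies in $U$ for every $y\in X$.*

*Proof.* Put $Y=X\setminus X_0$ and $\delta(y)=\min\{1,\operatorname{dist}(y,X_0)\}$. We choose $j+1$ covers of $Y$ by Lemma 3.4 and then apply Lemma 3.3.

*Step 1: Widths.* For a bounded set $V\subseteq H$, let
$$w_p(V)=\inf_E\ \sup_{v\in V}\operatorname{dist}(v,E),$$
where $E$ ranges over linear subspaces of dimension at most $p$. If $x_n\to x$ and $v_n\in D(x_n)$, then a subsequence of $(v_n)$ converges to a point of $D(x)$. Hence $x\mapsto w_p(D(x)\cap L)$ is upper semicontinuous for every closed subspace $L$.

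In particular, $w_j(D(g(y)))$ is upper semicontinuous on $X$. It is bounded by the lower semicontinuous function equal to 0 on $X_0$ and to $\operatorname{diam}K$ on $Y$. By Hahn's insertion theorem, a continuous function lies between the two. Adding $\delta$ to it gives a continuous function $\varepsilon$ on $X$ that vanishes on $X_0$ and satisfies $w_j(D(g(y)))<\varepsilon(y)$ on $Y$.

*Step 2: The first $j$ covers.* We choose $\mathcal A_1,\dots,\mathcal A_j$ and attach a vector of $Q_1$ to each member. Once $s$ covers are chosen, a *selection at $y$* is a tuple $(b_1,\dots,b_s)$ in which $b_i$ is attached to a member of $\mathcal A_i$ containing $y$. Its *kernel* is $L=\{b_1,\dots,b_s\}^\perp$. If $m_i$ members of $\mathcal A_i$ contain $y$, then $\sum(m_i-1)\le k$. So there are at most $\nu=2^k$ selections at $y$.

With $c=2\nu+1$, we maintain
$$w_{j-s}(D(g(y))\cap L)<c^s\varepsilon(y)\tag{1}$$
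for every $y\in Y$ and the kernel $L$ of every selection at $y$. For $s=0$ this is Step 1.

Suppose that (1) holds for some $s<j$, and fix $y$. For each selection at $y$, choose a nonzero subspace $E$ witnessing (1) and a unit vector $e\in E$. Choose signs to maximize the length of the sum $b^*=\sum\pm e$. Reversing one sign cannot increase this length, so $|\langle b^*,e\rangle|\ge1$ for each $e$. (This is Bang's choice of signs from the plank problem.) Since $|b^*|\le\nu$ and $Q_1$ is dense, there is $b\in Q_1$ with $|\langle b,e\rangle|>|b|/(2\nu)$ for each $e$.

If $v\perp b$ and $v'\in E$, then
$$v''=v'-\frac{\langle b,v'\rangle}{\langle b,e\rangle}\,e$$
lies in $E\cap b^\perp$, and $|v-v''|\le c\,|v-v'|$. The space $E\cap b^\perp$ has dimension at most $j-s-1$. So (1) holds at $y$ for $s+1$ when $b$ is appended to any selection.

By semicontinuity, these finitely many inequalities persist in a neighborhood of $y$. Shrink the neighborhood so that it meets only those members of the earlier covers that contain $y$. Then every selection at one of its points is a selection at $y$. Choose $\mathcal A_{s+1}$ to refine these neighborhoods, and attach to each member the vector $b$ of a neighborhood containing it. This completes the induction.

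For $s=j$, inequality (1) says that
$$|v|<c^j\varepsilon(y)\quad\text{for all }v\in D(g(y))\cap L.\tag{2}$$

*Step 3: Small caps in the sections.* Fix $y\in Y$ and put $x=g(y)$. Call a relatively open convex set $O$, with $x\in O\subseteq U$, *admissible at $y$* if there is a continuous affine function $\psi$ with $\psi(x)>0$ such that
$$K\cap(x+L)\cap\{\psi\ge0\}\subseteq O\tag{3}$$
for the kernel $L$ of every selection at $y$. Any cap inside $U$ that contains $x$ is admissible. Let $\rho(y)$ be the infimum of the diameters of the admissible sets. We claim that $\rho(y)\to0$ as $y\to y_0\in X_0$.

Take any $R>0$ with $K\cap B(g(y_0),2R)\subseteq U$. Cover $K$ by compact convex subsets $G_1,\dots,G_p$ of diameter at most $R/2$. Consider the sets $G_i\cap(x+L)$, where $G_i\not\subseteq B(x,R)$ and $L$ is the kernel of a selection at $y$. There are at most $p\nu$ of them, and each lies at distance at least $R/2$ from $x$. The convex hull $\Gamma$ of their union is compact.

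Suppose that $x\in\Gamma$. Write $x$ as a convex combination using at most one point from each of these sets. Some point $z\in x+L$ has weight $\lambda\ge1/(p\nu)$. Replacing $z$ by $x$ in the combination shows that $x-\lambda(z-x)\in K$. Also $x+\lambda(z-x)\in K$. Thus $D(x)\cap L$ contains a vector of length at least $R/(2p\nu)$. For $y$ close to $y_0$, this contradicts (2).

For such $y$, then, some $\psi$ is positive at $x$ and negative on $\Gamma$. This makes $K\cap B(x,R)$ admissible, and the claim follows.

*Step 4: The last cover.* For each $y\in Y$, choose an admissible set $O_y$ of diameter less than $\rho(y)+\delta(y)$, with a corresponding function $\psi_y$. Condition (3) says that $\psi_y$ is negative on certain compact sets. We may therefore perturb $\psi_y$ so that its gradient lies in $Q_2$.

By compactness there is $\gamma_y>0$ with the following property. If $x'\in K$, $\psi_y(x')\ge0$, and $|\langle b,x'-g(y)\rangle|\le2\gamma_y$ for every entry $b$ of some selection at $y$, then $x'\in O_y$.

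Choose an open neighborhood $N_y\subseteq B(y,\delta(y)/2)$ so small that for every $y'\in N_y$:

- every selection at $y'$ is a selection at $y$;
- $g(y')\in O_y$ and $\psi_y(g(y'))>0$;
- $|\langle b,g(y')-g(y)\rangle|\le\gamma_y$ for every entry $b$ of every selection at $y$.

Choose $\mathcal A_{j+1}$ to refine these neighborhoods. For each member $A$, fix $y$ with $A\subseteq N_y$ and attach $\psi_y$ to $A$. By local finiteness there is a positive continuous function $\gamma$ on $Y$ with $\gamma\le\gamma_y$ on each such $A$.

Apply Lemma 3.3 with $\mathcal A'=\mathcal A_{j+1}$ and with $\mathcal A$ made up of the first $j$ covers. No point lies in more than $j+k+1$ members, so we obtain $g':Y\to K^{(j+k)}$. For $y'\in A\subseteq N_y$ as above, both $g(y')$ and $g'(y')$ lie in $O_y$. The segment between them therefore lies in $U$, and
$$|g'(y')-g(y')|\le\rho(y)+\delta(y).$$
If $y'\to y_0\in X_0$, the corresponding points $y$ also tend to $y_0$, because $N_y\subseteq B(y,\delta(y)/2)$. By Step 3 the right side then tends to 0. So $g'$ remains continuous when it is defined to equal $g$ on $X_0$. $\square$

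Extending the terminology of [8], let the *altitude* of a map $g$ from a compact space into $K$ be the minimum of $f\circ g$.

**Theorem 3.2.** *Let $f$ be a lower semicontinuous convex function on a convex compactum $K$. Let $X$ be a compact metric space of dimension at most $k$, and let $g:X\to K$ send a closed set $X_0$ to extreme points. If $g$ has altitude greater than $t$, then $g$ can be deformed into $K^{(k)}$ through maps of altitude greater than $t$, with $X_0$ held fixed.*

*In particular, the supremum of the altitudes of paths between two extreme points is the same in $K^{(1)}$ as in $K$.*

*Proof.* Apply Theorem 3.1 with $j=0$ and $U=\{f>t\}$, and move along the segments. $\square$

A polytope has only finitely many simple edge paths, so this contains [8, Theorem 3.2]. When $X$ is a point, it says that every nonempty co-convex set contains an extreme point, which is the Krein–Milman theorem for $K$.

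## 4. The Topology of the Skeleton

Let $\Delta^i$ be the closed $i$-dimensional disk. A pair $(U,W)$ is *$k$-connected* if every map $(\Delta^i,\partial\Delta^i)\to(U,W)$ with $i\le k$ can be deformed into $W$ through such maps. Equivalently, the inclusion of $W$ is bijective on $\pi_i$ for $i<k$ and surjective on $\pi_k$, for all base points. A space is *locally $(k-1)$-connected* if every neighborhood $N$ of a point contains a neighborhood in which all spheres of dimension less than $k$ contract in $N$.

We begin with a form of Milman's classical lemma.

**Lemma 4.1.** *Let $F$ be a closed face of $K$. Let $Z$ and $C$ be closed subsets of $K$, with $C$ convex and $Z\cap F\subseteq C$. Then $F\cap\overline{\operatorname{conv}}\,Z\subseteq C$.*

*Proof.* Let $x\in F\setminus C$. Choose a closed convex neighborhood $C_0$ of $C$ in $K$ that misses $x$. The part of $Z$ outside the interior of $C_0$ in $K$ is compact and misses $F$. Cover it by compact convex sets $C_1,\dots,C_p\subseteq K\setminus F$. The convex hull of $C_0\cup\dots\cup C_p$ is compact and contains $Z$. It does not contain $x$, since a convex combination equal to $x$ can use only points of $F$. $\square$

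Taking $F$ to be a point and $C$ to be empty shows that caps form a neighborhood base at each extreme point.

**Theorem 4.1.** *Let $U$ be a co-convex subset of a convex compactum $K$. Let $S$ be $K^{(k)}$, or any union of closed faces that contains $K^{(k)}$.*

*(a) Every neighborhood of $S\cap U$ in $U$ contains an open neighborhood $W$ such that $(U,W)$ is $k$-connected.*

*(b) For any coefficient group, the restriction $\check H^i(U)\to\check H^i(S\cap U)$ in Čech cohomology is bijective for $i<k$ and injective for $i=k$.*

*(c) If $S$ is locally $(k-1)$-connected, or if $k\le1$, then $(U,S\cap U)$ is $k$-connected.*

*Proof.* (a) Let $N\subseteq U$ be an open neighborhood of $S\cap U$, and put $W=K\setminus\overline{\operatorname{conv}}(K\setminus N)$. This is a co-convex subset of $N$. Lemma 4.1, applied to each closed face in $S$ with $Z=K\setminus N$ and $C=K\setminus U$, shows that $W$ contains $S\cap U$.

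Let $g:(\Delta^i,\partial\Delta^i)\to(U,W)$ with $i\le k$. For each $y$ choose a cap containing $g(y)$ whose defining function has gradient in $Q_2$. Take it inside $W$ if $y\in\partial\Delta^i$, and inside $U$ otherwise. Choose a neighborhood of $y$ that $g$ maps into this cap, and that misses $\partial\Delta^i$ in the second case.

Refine these neighborhoods by one cover from Lemma 3.4, and apply Lemma 3.3 with $\mathcal A$ empty. The resulting map $g'$ takes values in $K^{(k)}\cap U\subseteq W$. The straight-line homotopy from $g$ to $g'$ stays in $U$, and on $\partial\Delta^i$ it stays in $W$.

(b) The Čech cohomology of any subset of a metric space is the direct limit of that of its open neighborhoods. For open subsets of $K$, which are locally contractible, it agrees with singular cohomology [18, Sections 6.6–6.9]. For each $W$ in (a), the map $H^i(U)\to H^i(W)$ is bijective for $i<k$ and injective for $i=k$. These properties pass to the limit.

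(c) Put $A=S\cap U$. A point of $A$ lies in a closed face inside $S$ and in a cap inside $U$. By Bauer's principle, their intersection contains an extreme point. So every path component of $A$ contains an extreme point, which we use as base point. Theorem 3.1 with $j=0$ now gives surjectivity on $\pi_i$ for $i\le k$, and injectivity on $\pi_0$ when $k\ge1$. This settles the case $k\le1$.

Suppose that $S$, and hence $A$, is locally $(k-1)$-connected. By the partial realization theorem [9, Chapter V], $A$ has an open cover $\beta$ with the following property. Let $P$ be a finite complex of dimension at most $k$, and let $P_0$ be a subcomplex containing all vertices. Then a map $P_0\to A$ extends to $P$, provided that it sends $\sigma\cap P_0$ into a member of $\beta$ for every simplex $\sigma$.

For $a\in A$, choose $r(a)>0$ so that $A\cap B(a,2r(a))$ lies in a member of $\beta$. Choose $W$ as in (a) inside the union of the balls $B(a,r(a))$.

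Suppose that a map $\partial\Delta^i\to A$, with $i\le k$, extends to a disk in $U$. Then it extends to a map $G:\Delta^i\to W$. Triangulate $\Delta^i$ so finely that $G$ sends the closed star of each vertex $v$ into one ball $B(a_v,r(a_v))$. Keep $G$ on the boundary, and send each interior vertex $v$ to $a_v$. On any simplex, these values lie in $B(a_v,2r(a_v))$, where $v$ is its vertex of largest radius. The boundary map therefore extends to a disk in $A$. This proves injectivity in degrees below $k$. $\square$

**Theorem 4.2.** *Let $S$ be a closed subset of a convex compactum $K$. If conclusion (b) of Theorem 4.1 holds with integer coefficients for every co-convex $U$, then $S$ contains $K^{(k)}$.*

*Proof.* Otherwise choose $x\in K^{(k)}\setminus S$ with $j=\dim F(x)$ least, and put $F=F(x)$. The relative boundary $\partial F$ lies in $S$. Let $Tz$ be the orthogonal projection of $z-x$ onto the direction space of $F$.

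The point $x$ is extreme in $K'=K\cap\{T=0\}$. By Lemma 4.1 there is a continuous affine function $\psi$ that is positive at $x$ and negative on $S\cap K'$. Put
$$U=\{z\in K:\ \psi(z)+|\nabla\psi|\,|Tz|>0\}.$$
This set is co-convex and contains $F$, and $T$ does not vanish on $S\cap U$.

If $j=0$, then $S\cap U$ is empty, contrary to injectivity in degree 0. If $j\ge1$, then $T/|T|$ maps $S\cap U$ to a $(j-1)$-sphere and restricts to a homeomorphism on $\partial F$. It pulls back a generator to a class of degree $j-1$ that is nonzero in the reduced cohomology of $\partial F$. By hypothesis this class extends over $U$, and hence over the contractible set $F$. This is impossible. $\square$

## 5. Sharpness and Some Examples

### 5.1. Example 1

The number $j+k$ in Theorem 3.1 cannot be lowered. This is clear for $k=0$, so let $k\ge1$.

From the unit ball of $R^{k+1}$, slice off a sequence of caps with disjoint closures that shrink to a point $p$. Call the resulting body $B$. Its facets are $k$-dimensional disks $G_1,G_2,\dots$, whose boundary spheres consist of extreme points. Put
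$$K=B\times[-1,1]^j,\qquad X=\{p\}\cup\bigcup G_m,\qquad X_0=\{p\}\cup\bigcup\partial G_m,$$
and let $g(y)=(y,0)$. Then $\dim X=k$ and $g(X_0)\subseteq K^{(j)}$.

Suppose that $g':X\to K^{(j+k-1)}$ agrees with $g$ on $X_0$. By continuity at $p$, for large $m$ the set $g'(G_m)$ lies in $B\times(-1,1)^j$. Its projection to $B$ then lies in $B^{(k-1)}$. So $\partial G_m$ contracts in the sphere $\partial B$ with the centers of $G_1$ and $G_m$ removed. This is impossible, since $\partial G_m$ separates these two points.

### 5.2. Example 2

The local hypothesis in Theorem 4.1(c) cannot be dropped. For each $k\ge2$ we construct a convex body in $R^{k+2}$ whose $k$-skeleton is not simply connected.

Let $i(m)\in\{1,\dots,k\}$ be congruent to $m$ modulo $k$. For $z\in[-1,1]^k$ and $t\in[0,1]$, define
$$\varphi_m(z,t)=\max\{3+|z_{i(m)}|,\ 9\,|2^mt-1|\},\qquad \varphi=\sum_{m\ge1}4^{-m}\varphi_m.$$
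The function $\varphi$ is continuous and convex, $\varphi\le9$, and $\varphi(z,0)=3$. Let
$$K=\{(z,t,s):\varphi(z,t)\le s\le10\}.$$
The cube $F=[-1,1]^k\times\{0\}\times\{3\}$ is a $k$-dimensional face of $K$. Over an interior point of the domain, a point of the graph of $\varphi$ belongs to $K^{(k)}$ exactly when $\varphi$ is not affine nearby.

If $t$ is within one percent of $2^{-m}$ and $n\ne m$, then $9|2^nt-1|>4$. So all the functions $\varphi_n$ with $n\ne m$ are affine there. It follows that
$$(z,2^{-m},s)\in K^{(k)},\quad |z|_\infty<1,\quad s<10\quad\Longrightarrow\quad z_{i(m)}=0.\tag{4}$$

Lift the boundary of the rectangle $\{(\tau e_2,t):0\le\tau\le1,\ 0\le t\le1/2\}$ to the graph of $\varphi$. We check that this loop lies in $K^{(k)}$. The side $t=0$ lies in $F$, and the side $\tau=1$ lies in the relative boundary of the facet $z_2=1$. Along the side $t=1/2$, the function $\varphi_1$ is not locally affine. At a point of the side $\tau=0$ with $t>0$, some $m$ satisfies $|2^mt-1|\le1/3$, and $\varphi_m$ is not locally affine there. A sum of convex functions is affine only where every term is affine, so these last two sides also lie in $K^{(k)}$.

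Suppose that the loop extends to a map $G:\Delta^2\to K^{(k)}$. Let $F^*$ be the part of $F$ where $0<|z|_\infty<1$. We claim that $G^{-1}(F^*)$ is open.

If $G(y)\in F^*$, choose $i$ with $z_i\ne0$ at $G(y)$. Take a connected neighborhood of $y$ on whose image $z_i\ne0$, $|z|_\infty<1$ and $s<10$. By (4), the coordinate $t$ omits there every value $2^{-m}$ with $i(m)=i$. Its values form an interval containing 0, so $t=0$ throughout. The image avoids the relative interior of the facet $t=0$, so $s=3$. This proves the claim.

Define a map from $\Delta^2$ to the circle $R/Z$ by taking the value $|z|_\infty$ on $G^{-1}(F)$ and the value 0 outside $G^{-1}(F^*)$. These two closed sets cover the disk, and the definitions agree on their intersection. The map is therefore continuous. But it winds once on $\partial\Delta^2$, a contradiction.

### 5.3. Example 3

The small loss of altitude allowed in Theorem 3.2 is necessary. Let $e$ be a unit vector in $R^2$, and let $B$ be the unit disk. Let $K\subseteq R^4$ be the convex hull of $B\times\{0\}$ and $\{e\}\times B$, and put $f(x)=|x|^2$. There is a path of altitude 1 between the extreme points $(-e,0)$ and $(e,e)$. It follows the circle $\partial B\times\{0\}$ to $(e,0)$ and then goes straight to $(e,e)$.

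Every point of $K$ has the form $((1-\lambda)w+\lambda e,\ \lambda z)$ with $w,z\in B$ and $0\le\lambda\le1$. At this point
$$f\le1-\lambda(1-\lambda)|w-e|^2+\lambda^2.$$
Near a point $(c,0)$ of the circle with $c\ne e$, the number $\lambda$ is small and $w$ is close to $c$. So $f<1$ there, except on the circle itself. Every path of altitude 1 between our two points must therefore pass through $(e,0)$. This is the center of a 2-dimensional face, so no such path lies in $K^{(1)}$.

## 6. Sets Without Small Faces

When low-dimensional faces are absent, our results become statements about the extreme points alone.

**Theorem 6.1.** *Let $K$ be a convex compactum with no face of dimension $1,\dots,k$, and let $E$ be its set of extreme points. Then $E$ is $(k-1)$-connected and locally $(k-1)$-connected, and $(U,E\cap U)$ is $k$-connected for every co-convex $U$.*

*Proof.* Here $E=K^{(k)}$. Let $V$ be a nonempty cap, possibly all of $K$. Since $V$ is convex, a sphere of dimension less than $k$ in $E\cap V$ bounds a disk in $V$. Theorem 3.1 with $j=0$ moves the disk into $E\cap V$ and keeps its boundary fixed. Caps form a neighborhood base at each point of $E$, so the first two assertions follow. The third is Theorem 4.1(c). $\square$

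This extends the treatment of character data in [8, Section 6] to angular data. Let the patterns $p$ lie on the torus $(S^1)^d$, and let $K$ be the product of $d$ unit disks. The dissimilarity $\sum_i(1-\langle p^i,z^i\rangle)$ is affine in $z\in K$, so a convex attenuation function gives a convex combined luminosity. Since $K$ has no edges, clusters merge at the same levels in $K$ as on the torus.

**Theorem 6.2.** *Let $K$ be a convex compactum with more than one point and with no face of finite positive dimension. Then its set $E$ of extreme points is homeomorphic to $\ell_2$.*

*Proof.* We use Toruńczyk's theorem [19]. A separable completely metrizable absolute retract is homeomorphic to $\ell_2$ if it has the following property: for every open cover, any sequence of maps of finite-dimensional cubes into it can be approximated, within that cover, by maps whose images form a discrete family.

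Scale $K$ to have diameter 1. We first construct a map $h:K\times[0,1]\to K$ with
$$|h(x,t)-x|\le t,\qquad h(x,t)\in E\ \text{ for }t>0.$$
Fix $(x,t)$ with $t>0$. By compactness, finitely many caps containing $x$, with gradients in $Q_2$, have an intersection $V$ of diameter less than $t/2$. The sets $V\times(t/2,1]$ cover $Y=K\times(0,1]$. Take a locally finite closed refinement, and list each member once for each of its caps. Lemma 3.3, applied to $g(x,t)=x$ with $\mathcal A$ empty, gives $h$ on $Y$. Put $h(x,0)=x$.

The set $E$ is a $G_\delta$ in $K$, so it is completely metrizable. A map into $E$ from a closed subset $X_0$ of a metric space extends, by Dugundji's theorem, to a map $g$ into $K$. Then $y\mapsto h(g(y),\min\{1,\operatorname{dist}(y,X_0)\})$ is an extension into $E$. Thus $E$ is an absolute retract.

Now cover $E$ by open subsets of $K$. Let $\eta(x)$ be the supremum of the radii $r\le1$ for which $K\cap B(x,r)$ lies in a member of the cover, with $\eta(x)=0$ if there are none. The function $\eta$ is continuous on $K$ and positive on $E$. Fix $c\in K\setminus E$ and put
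$$q(x)=x+\tfrac13\eta(x)(c-x).$$
The compact set $Z=q(K)$ misses $E$.

Given maps $g_1,g_2,\dots$ of cubes into $E$, define $g_n'(y)=h(q(g_n(y)),t_n)$. Choose $t_n>0$ inductively to be smaller than $1/n$, than $\frac13\min(\eta\circ g_n)$, and than the distance from $Z$ to the images of $g_1',\dots,g_{n-1}'$. Then $|g_n'-g_n|<\eta\circ g_n$, so $g_n'$ approximates $g_n$ within the cover. The new images are disjoint compact sets that accumulate only on $Z$. They therefore form a discrete family in $E$. $\square$

The conclusion is known in particular cases, such as the measure algebra [3], and for the Poulsen simplex [15], which does not satisfy our hypothesis. The hypothesis holds for the weak\* unit ball of $L^\infty[0,1]$. It is also inherited by sections of finite codimension, because such a section cuts the span of $D(x)$ by only finitely many dimensions. So the measurable functions with values $\pm1$ and finitely many prescribed integrals against $L^1$ functions form a copy of $\ell_2$, provided that there is more than one of them up to null sets.

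## 7. Reducing Rank

Let $K$ be the set of real positive semidefinite $n\times n$ matrices satisfying $m$ linear equations, and suppose that $K$ is nonempty and bounded. Let $S_r$ consist of its members of rank at most $r$. Barvinok [1] and Pataki [16] showed that $S_r$ is nonempty when $m<\binom{r+2}2$. Each equation fewer gives one more degree of connectivity.

**Theorem 7.1.** *For such a set $K$, suppose that $k=\binom{r+2}2-m-1\ge0$. Then $(U,S_r\cap U)$ is $k$-connected for every co-convex $U$. In particular, $S_r$ and every nonempty strict sublevel set of a linear function on $S_r$ are $(k-1)$-connected.*

*Proof.* For $M\in K$, the set $D(M)$ spans the symmetric matrices that satisfy the homogeneous equations and whose range lies in that of $M$. Hence $S_r$ is a union of faces. If $M$ has rank at least $r+1$, then $\dim F(M)\ge\binom{r+2}2-m=k+1$. So $S_r$ contains $K^{(k)}$. It is compact and semialgebraic, hence locally contractible, and Theorem 4.1(c) applies. For the last assertion, take $U$ to be $K$ or a cap. $\square$

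The bound is sharp. Take $n=r+1$ and $m$ independent equations, one of them fixing the trace, that are satisfied by the identity matrix. Then $K$ has dimension $k+1$, and $S_r$ is its boundary, a $k$-sphere.

A *linkage* is a finite graph with prescribed edge lengths. A *configuration* in $R^r$ is a placement of its vertices that realizes these lengths. The edges, or *bars*, may cross.

**Theorem 7.2.** *Suppose that a connected linkage has fewer than $r(r+3)/2$ bars. Then any configuration in $R^r$ can be moved continuously, through configurations in $R^r$, to a congruent copy of any other.*

*Proof.* Place one vertex at the origin. Each bar imposes one linear equation on the Gram matrix of the remaining vertices. The positive semidefinite solutions form a bounded set because the graph is connected. Here $k\ge1$, so by Theorem 7.1 the two Gram matrices are joined by a path in $S_r$.

The space $S_r$ is the quotient of the configuration space by the orthogonal group $O(r)$. Paths in the orbit space of a compact Lie group lift, with any prescribed initial point [5, Theorem II.6.2]. The lifted path is the required motion. $\square$

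Two $r$-simplices with a common facet form a linkage with exactly $r(r+3)/2$ bars. In $R^r$ the distance between their two apexes takes just two values, according as they lie on the same side of the facet or on opposite sides. So the bound in Theorem 7.2 cannot be raised.

## 8. Open Problems

Several questions remain.

1. Does Theorem 4.1(a) hold for compact convex sets that are not metrizable? It does for $k=0$, but our proof of Lemma 3.1 needs a metric.
2. By Theorem 3.1, every $i$-sphere in $K^{(j)}$ contracts in $K^{(i+j+1)}$. Does $K^{(i+j)}$ suffice when $j\ge1$? Example 2 shows that nothing smaller can suffice for $i=1$ and $j\ge2$.
3. Does Theorem 3.1 hold, with norm-continuous maps, for closed bounded convex subsets of Hilbert space?
4. Can the paths provided by Theorem 7.1 be followed approximately in polynomial time?

## References

1. Barvinok, A.I. (1995), Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* 13, 189–202.
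2. Bauer, H. (1958), Minimalstellen von Funktionen und Extremalpunkte, *Arch. Math.* 9, 389–393.
3. Bessaga, C., Pełczyński, A. (1975), *Selected Topics in Infinite-Dimensional Topology* (Warsaw: PWN).
4. Bowman, V.J. (1976), On the relationship of the Tchebycheff norm and the efficient frontier of multiple-criteria objectives, in *Multiple Criteria Decision Making* (Berlin: Springer), 76–86.
5. Bredon, G.E. (1972), *Introduction to Compact Transformation Groups* (New York: Academic Press).
6. Chirvasitu, A. (2025), Spans and convex combinations of boundary-valued continuous functions, arXiv:2510.07857.
7. Ewald, G., Larman, D.G., Rogers, C.A. (1970), The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* 17, 1–20.
8. Holley, R., Malitz, J., Malitz, S. (2001), An approach to hierarchical clustering via level surfaces and convexity, *Discrete Comput. Geom.* 25.
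9. Hu, S.-T. (1965), *Theory of Retracts* (Detroit: Wayne State University Press).
10. Hurewicz, W., Wallman, H. (1941), *Dimension Theory* (Princeton, NJ: Princeton University Press).
11. Krein, M., Milman, D. (1940), On extreme points of regular convex sets, *Studia Math.* 9, 133–138.
12. Larman, D.G. (1977), On the one-skeleton of a compact convex set in a Banach space, *Proc. London Math. Soc.* (3) 34, 117–144.
13. Larman, D.G., Rogers, C.A. (1970), Paths in the one-skeleton of a convex body, *Mathematika* 17, 293–314.
14. Larman, D.G., Rogers, C.A. (1971), Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body, *Proc. London Math. Soc.* (3) 23, 683–698.
15. Lindenstrauss, J., Olsen, G., Sternfeld, Y. (1978), The Poulsen simplex, *Ann. Inst. Fourier* 28, 91–114.
16. Pataki, G. (1998), On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* 23, 339–358.
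17. Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn. (Cambridge: Cambridge University Press).
18. Spanier, E.H. (1966), *Algebraic Topology* (New York: McGraw-Hill).
19. Toruńczyk, H. (1981), Characterizing Hilbert space topology, *Fund. Math.* 111, 247–262; correction, 125 (1985), 89–93.
20. Zalgaller, V.A. (1972), On $k$-dimensional directions singular for a convex body $F$ in $R^n$, *Zap. Nauchn. Sem. LOMI* 27, 67–72.
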